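# Regularised Newton methods on random polynomials: optimal average-case function- and derivative-evaluation complexity in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case bounds for adaptive cubic regularisation are sharp, but the functions that attain them are built for the purpose. We study instead Gaussian random polynomials of a fixed degree $p\ge 3$, as the number of variables tends to infinity. For every fixed budget of $T$ evaluations, we determine exactly the lowest value on the unit ball that any algorithm can reach, with or without Hessians. With Hessians, regularised Newton steps in mutually orthogonal directions are optimal. When the polynomial has no linear term, the optimal values approach a common limit at the rate $\Theta(T^{-2})$ with Hessians and $\Theta(T^{-1})$ without.

For a homogeneous random polynomial plus a fixed radial term, we deduce that $\Theta(\epsilon^{-1/2})$ second-order evaluations are necessary and sufficient for first- and second-order criticality within $\epsilon$. Methods that use only values, gradients and Hessian-vector products need $\Omega(\epsilon^{-1})$. All statements hold with probability tending to one, and the lower bounds allow randomisation and unlimited computation.

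## 1 Introduction

Cubic regularisation of Newton's method goes back to Griewank [13], and its global complexity was first analysed by Nesterov and Polyak [15]. Cartis, Gould and Toint [7, 8] developed the adaptive framework ARC. Suppose that $f:\mathbb R^n\to\mathbb R$ is bounded below and has Lipschitz continuous gradient and Hessian. They showed that second-order ARC reaches $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations. With exact Hessians and full-space steps, it reaches

$$\chi(x)\stackrel{\rm def}{=}\max\big(\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\big)\le\epsilon \tag{1.1}$$

in $\mathcal O(\epsilon^{-3})$ evaluations. Both bounds are attained [6, 9], and in high dimension no algorithm improves on the first [5].

These results say little about problems that no adversary has chosen. Toint [20] takes up the question of how exceptional the slow examples are, and shows that they are not isolated. Cortild and Cartis [10] give smoothed bounds for gradient and cubic Newton methods on structured classes. Optimal average-case methods are known for convex quadratics [17]. For a nonconvex problem drawn at random, one would like to know how many evaluations are needed, which method is best, and how much the Hessian helps.

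We answer these questions for Gaussian random polynomials, which probabilists call spherical spin glasses. Much is known about the limiting value that algorithms reach on them. Subag [19] descends from the origin by short orthogonal steps along extreme eigenvectors of the Hessian, and approaches an explicit value $-E_\infty$. Related first-order schemes are studied in [11]. Huang and Sellke [14] prove that algorithms depending on the coefficients in a Lipschitz manner cannot pass this value.

For homogeneous polynomials, the link between $-E_\infty$ and the disappearance of negative curvature is central to [2, 18]. Benning and Döring [3] show that gradient span methods make asymptotically deterministic progress on isotropic Gaussian functions. We know of no earlier determination of the optimal value for a finite budget of Hessian evaluations, or of the optimal dependence on $\epsilon$.

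Our results are as follows. In each of them the degree, the budget and the tolerance are fixed, and $n\to\infty$.

- The best value that an algorithm using derivatives up to order $q\in\{1,2\}$ can reach on the unit ball in $T$ evaluations is $-E_T^{(q)}$. This number is given by the finite-dimensional formula (2.4) (Theorems 3.4 and 4.1). No continuity or span condition is imposed on the algorithm.
- If the polynomial has no linear term, then $E_\infty-E_T^{(q)}=\Theta(T^{-q})$ (Theorem 5.2). Hessians therefore reduce the evaluation count to the order of its square root.
- For a homogeneous polynomial with the radial term in (5.5), the second-order complexity of (1.1) is $\Theta(\epsilon^{-1/2})$, while first-order methods need $\Omega(\epsilon^{-1})$ evaluations (Corollary 5.4 and Theorem 5.6). Thus a random cubic with a quartic regulariser already forces a power of $1/\epsilon$ on every method.

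The paper is organised as follows. Section 2 defines the problems and the methods. Section 3 proves the lower bound, using the minimum of a regularised Newton model as a potential. Section 4 gives the algorithm that matches it. Complexity bounds, including some for ARC itself, are derived in §5, and §6 concludes.

## 2 A framework for average-case evaluation complexity

### 2.1 The problems and the methods

Fix $p\ge3$ and reals $\beta_1,\dots,\beta_p$ with $\beta_p\ne0$. We assume throughout that

**AF.1**
$$h(x)=\frac1{\sqrt n}\sum_{j=1}^p\beta_j\sum_{i_1,\dots,i_j=1}^nG_{i_1\dots i_j}\,x_{i_1}\cdots x_{i_j}, \tag{2.1}$$

where all the coefficients $G_{i_1\dots i_j}$ are independent standard normal variables. Then

$$\mathbb E\,h(x)h(y)=\xi(x^\top y)/n,\qquad \xi(t)\stackrel{\rm def}{=}\sum_{j=1}^p\beta_j^2t^j .$$

We write "w.h.p." for "with probability tending to one as $n\to\infty$". The symbol $o(1)$ denotes a quantity that tends to zero in probability, all parameters other than $n$ being fixed. The positive constants $c$ and $C$ depend only on $\xi$ and may change from line to line.

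A standard net argument bounds the operator norm of a Gaussian tensor of fixed order by $C\sqrt n$ w.h.p. Hence

$$\text{w.h.p., $h$ and its derivatives are bounded on each fixed ball, uniformly in $n$.} \tag{2.2}$$

So the scaling in (2.1) gives Lipschitz constants of order one, as in the worst-case theory.

Let $q\in\{1,2\}$. A **$T$-stage method of order $q$** starts from $U_0=\{0\}$ and builds subspaces $U_k={\rm span}(u_1,\dots,u_k)$ for $k\le T$. Let $\mathcal F_k$ be the information consisting of an independent random seed, together with the values of $h$ and of its full derivatives up to order $q$ at all points of $U_k$. The only requirement is that $u_k$ be an $\mathcal F_{k-1}$-measurable unit vector orthogonal to $U_{k-1}$. The method may depend on $n$, and may return any point of $U_T$.

Consider an ordinary algorithm that makes $T$ evaluations, the first at the origin, and then returns a point. It is a $T$-stage method: orthonormalise its remaining evaluation points and its output, adding an arbitrary direction whenever one of them is dependent. Starting elsewhere costs one more stage.

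The product $\nabla^2h(x)v$ is determined by the gradient on any subspace containing $x$ and $v$. A Hessian-vector product therefore costs at most two stages of order *one*.

A **schedule** is a vector $t=(t_0,\dots,t_T)$ with $0=t_0\le\dots\le t_T$. It is *strict* if every $\Delta_k\stackrel{\rm def}{=}t_k-t_{k-1}$ is positive. Put $\ell_0=0$ and

$$a_k=\begin{cases}0,&q=1,\\ \xi''(t_k),&q=2,\end{cases}\qquad \ell_k=\xi'(t_{k-1})+a_{k-1}\Delta_k,\qquad b_k=\xi'(t_k)-\ell_k. \tag{2.3}$$

Thus $\ell_k$ is a Taylor prediction of $\xi'(t_k)$, and $b_k\ge0$ is its error. Note that $\ell_k-\ell_{k-1}=a_{k-1}\Delta_k+b_{k-1}$. Define

$$E(t)=\sum_{k=1}^T\sqrt{\Delta_k\,(a_{k-1}\Delta_k+b_{k-1})},\qquad E_T^{(q)}=\max_{t:\ t_T\le1}E(t). \tag{2.4}$$

The function $E$ is continuous, and nondecreasing in $t_T$. So $E_T^{(q)}$ is also its supremum over strict schedules with $t_T=1$.

### 2.2 Some properties of random matrices

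All matrices below act on subspaces of $\mathbb R^n$ of bounded codimension. A ${\rm GOE}(a)$ matrix is symmetric with independent centred normal entries, of variance $a/n$ above the diagonal and $2a/n$ on it.

We say that a random symmetric matrix has **type $a$** if its norm is at most $2\sqrt a+o(1)$ and its spectral distribution converges in probability to the semicircle law on $[-2\sqrt a,2\sqrt a]$. Its leftmost eigenvalue is then $-2\sqrt a+o(1)$. A ${\rm GOE}(a)$ matrix has type $a$ [1, Chapter 2]. By interlacing, so does its compression to any, possibly random, subspace of bounded codimension.

Let $z_a(\lambda)=\lambda+a/\lambda$, which increases for $\lambda>\sqrt a$. For $B$ of type $a$ and $|\lambda|>\sqrt a$, the Stieltjes transform of the semicircle law and its derivative give

$$\tfrac1n{\rm tr}\,(B+z_a(\lambda)I)^{-1}=\frac1\lambda+o(1),\qquad \tfrac1n{\rm tr}\,(B+z_a(\lambda)I)^{-2}=\frac1{\lambda^2-a}+o(1). \tag{2.5}$$

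The next lemma is a form of Pastur's equation [16]. We include its short proof.

**Lemma 2.1.** Let $B$ have type $a$, and let $v$ be a vector whose norm is bounded w.h.p. Given $(B,v)$, let $W\sim{\rm GOE}(a'-a)$ and $e\sim N(0,\frac bnI)$ be independent. Suppose that $B+W$ has type $a'$. Then, for $\lambda>\sqrt{a'}$,

$$(v+e)^\top(B+W+z_{a'}(\lambda)I)^{-1}(v+e)=v^\top(B+z_a(\lambda)I)^{-1}v+\frac b\lambda+o(1).$$

**Proof.** Let $R=(B+W+z_{a'}(\lambda)I)^{-1}$, which is bounded w.h.p. Conditioning on everything but $e$, we get $v^\top Re=o(1)$ and $e^\top Re=\frac bn{\rm tr}R+o(1)=b/\lambda+o(1)$.

To treat $v^\top Rv$, first give $\lambda$ a small positive imaginary part. Both resolvents are then bounded deterministically. Gaussian integration by parts in $W$ gives

$$\mathbb E_W[WR]=-\frac{a'-a}{n}\,\mathbb E_W\big[({\rm tr}R)R+R^2\big].$$

Insert this in the expectation of $(B+W+z_{a'}(\lambda)I)R=I$. Using (2.5) and $z_{a'}(\lambda)-(a'-a)/\lambda=z_a(\lambda)$, we obtain $(B+z_a(\lambda)I)\,\mathbb E_WR=I+o(1)$ in norm. By the Gaussian Poincaré inequality, the conditional variance of $v^\top Rv$ is $\mathcal O(\|v\|^4/n)$. Hence

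$$v^\top Rv=v^\top(B+z_a(\lambda)I)^{-1}v+o(1).$$

The bounds on $\|B\|$ and $\|B+W\|$ make both quadratic forms Lipschitz near the original real $\lambda$, uniformly in $n$, w.h.p. We may therefore let the imaginary part tend to zero. □

## 3 A lower bound for all first- and second-order methods

Fix a $T$-stage method and a deterministic $\alpha\in\mathbb R^T$ with nonzero entries. We examine the point $x(\alpha)=\sum_k\alpha_ku_k$ through its partial sums

$$x_0=0,\qquad s_k=\alpha_ku_k,\qquad x_k=x_{k-1}+s_k .$$

These need not be iterates of the method. The numbers $t_k=\|x_k\|^2$ form a deterministic strict schedule, with $\Delta_k=\alpha_k^2$.

Let $\Pi_k$ be the orthogonal projector onto $U_k^\perp$, and let $g_k=\Pi_k\nabla h(x_k)$. If $q=2$, let $B_k$ be the compression of $\nabla^2h(x_k)$ to $U_k^\perp$. If $q=1$, let $B_k=0$. The model

$$m_k(y)=h(x_k)+g_k^\top y+\tfrac12y^\top B_ky,\qquad y\in U_k^\perp, \tag{3.1}$$

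is $\mathcal F_k$-measurable. We first describe how it changes from one stage to the next. Gaussian conditioning of this kind is familiar from [4].

**Lemma 3.1.** Let AF.1 hold. Then $g_0\sim N(0,\frac{b_0}nI)$ and $B_0\sim{\rm GOE}(a_0)$ are independent. For $k\ge1$,

$$h(x_k)=m_{k-1}(s_k)+o(1),\quad g_k=\Pi_k(g_{k-1}+B_{k-1}s_k)+e_k,\quad B_k=\Pi_kB_{k-1}\Pi_k+W_k. \tag{3.2}$$

Here, given $\mathcal F_{k-1}$, the terms $e_k\sim N(0,\frac{b_k}nI)$ and $W_k\sim{\rm GOE}(a_k-a_{k-1})$ are independent and live on $U_k^\perp$. Moreover, $B_k$ has type $a_k$.

**Proof.** In any orthonormal coordinates, the monomial coefficients of $h$ are independent centred normal variables. For a fixed subspace $U$, split $h(u+y)$, with $u\in U$ and $y\in U^\perp$, according to the degree $j$ in $y$. The parts are independent, and part $j$ has covariance

$$\xi^{(j)}(u^\top u')\,(y^\top y')^j/(j!\,n). \tag{3.3}$$

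Knowing the derivatives up to order $q$ on $U$ is the same as knowing the parts with $j\le q$. The case $U=\{0\}$ gives the first claim.

View $h$ as a standard Gaussian vector in a Euclidean space of polynomials. Stage $k$ reveals its orthogonal projection onto a subspace. These subspaces are nested, and the $k$th is $\mathcal F_{k-1}$-measurable. By induction, the unrevealed projection remains conditionally standard Gaussian. So, given $\mathcal F_{k-1}$, the parts of degree $j>q$ relative to $U_{k-1}$ have the same law as for a fixed subspace.

It follows that the remainder $h(x_{k-1}+y)-m_{k-1}(y)$, for $y\in U_{k-1}^\perp$, is conditionally centred Gaussian with covariance $\zeta(y^\top y')/n$, where

$$\zeta(w)=\xi(t_{k-1}+w)-\sum_{j=0}^q\xi^{(j)}(t_{k-1})\,w^j/j!.$$

Expand this remainder at the $\mathcal F_{k-1}$-measurable point $s_k$, in the directions of $U_k^\perp$, as in (3.3). Its value there has variance $\zeta(\Delta_k)/n$. Its projected gradient and Hessian are independent, with laws $N(0,\zeta'(\Delta_k)I/n)$ and ${\rm GOE}(\zeta''(\Delta_k))$. Now $\zeta'(\Delta_k)=b_k$, and $\zeta''(\Delta_k)=a_k-a_{k-1}$ when $q=2$. When $q=1$, take $W_k=0$. This proves (3.2).

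Finally, use auxiliary independent variables to complete each $W_k$ to an $n\times n$ GOE matrix. The conditional law of the completed matrix does not depend on the past. Hence the completed matrices and $B_0$ are independent, and their sum up to index $k$ is ${\rm GOE}(a_k)$. The matrix $B_k$ is a compression of this sum of codimension $k$. □

Our potential is the minimum of a regularised model,

$$\Phi_k(\lambda)=\min_{y\in U_k^\perp}\Big[m_k(y)+\tfrac12z_{a_k}(\lambda)\|y\|^2\Big],\qquad\lambda>\sqrt{a_k}.$$

It is finite w.h.p. Call a sequence $\lambda_1,\lambda_2,\dots$ *admissible* if it is nondecreasing and $\lambda_k>\sqrt{a_{k-1}}$ for each $k$. Put

$$L(t,\lambda)=\frac12\sum_{k=1}^T\Big[\lambda_k\Delta_k+\frac{\ell_k-\ell_{k-1}}{\lambda_k}\Big].$$

**Lemma 3.2.** Let AF.1 hold, and let $\lambda_1,\dots,\lambda_{T+1}$ be admissible. Then

$$h(x_T)\ge-L(t,\lambda)-o(1)\quad\text{and}\quad\Phi_T(\lambda_{T+1})\ge-L(t,\lambda)-\frac{b_T}{2\lambda_{T+1}}-o(1). \tag{3.4}$$

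**Proof.** Define the potential after step $k$ is taken, but before new information arrives:

$$\Psi_k(\lambda)=\min_{y\in U_k^\perp}\Big[m_{k-1}(s_k+y)+\tfrac12z_{a_{k-1}}(\lambda)\|y\|^2\Big].$$

This is nondecreasing in $\lambda>\sqrt{a_{k-1}}$. Since $s_k+y\in U_{k-1}^\perp$ and $\|s_k+y\|^2=\Delta_k+\|y\|^2$, we have

$$\Psi_k(\lambda_k)\ge\Phi_{k-1}(\lambda_k)-\tfrac12\big(\lambda_k+a_{k-1}/\lambda_k\big)\Delta_k. \tag{3.5}$$

Let $v=\Pi_k(g_{k-1}+B_{k-1}s_k)$, and let $B$ be the compression of $B_{k-1}$ to $U_k^\perp$. Then

$$\Psi_k(\lambda)=m_{k-1}(s_k)-\tfrac12v^\top(B+z_{a_{k-1}}(\lambda)I)^{-1}v,\qquad \Phi_k(\lambda)=h(x_k)-\tfrac12g_k^\top(B_k+z_{a_k}(\lambda)I)^{-1}g_k.$$

Lemmas 2.1 and 3.1, followed by monotonicity, give

$$\Phi_k(\lambda_{k+1})=\Psi_k(\lambda_{k+1})-\frac{b_k}{2\lambda_{k+1}}+o(1)\ \ge\ \Psi_k(\lambda_k)-\frac{b_k}{2\lambda_{k+1}}+o(1). \tag{3.6}$$

In the same way, $\Phi_0(\lambda_1)=-b_0/(2\lambda_1)+o(1)$. Alternating (3.5) and (3.6) yields $\Psi_T(\lambda_T)\ge-L(t,\lambda)-o(1)$.

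Taking $y=0$ shows that $m_{T-1}(s_T)\ge\Psi_T(\lambda_T)$, which with (3.2) proves the first inequality. The second follows from (3.6) with $k=T$. □

Without the ordering constraint, the infimum of $L(t,\cdot)$ would be $E(t)$. The constraint can raise the infimum for a given schedule. The next lemma shows that it does not raise the maximum over schedules.

**Lemma 3.3.** For every strict schedule with $t_T\le1$, the infimum of $L(t,\lambda)$ over admissible $\lambda$ is at most $E_T^{(q)}$.

**Proof.** Let $\Gamma$ be the greatest convex minorant on $[0,t_T]$ of the points $(t_k,\ell_k)$, $0\le k\le T$. It is piecewise linear, its vertices are among these points, and $\Gamma(0)=0$. Let $\gamma_k$ be its slope on $[t_{k-1},t_k]$. If the linear piece containing this interval ends at $t_j$, then

$$\gamma_k=\frac{\ell_j-\Gamma(t_{j-1})}{\Delta_j}\ge\frac{\ell_j-\ell_{j-1}}{\Delta_j}\ge a_{j-1}\ge a_{k-1}.$$

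So $\lambda_k=\sqrt{\gamma_k}+\delta$ is admissible for each $\delta>0$. Summing over each linear piece of $\Gamma$ gives

$$L(t,\lambda)\le\int_0^{t_T}\sqrt{\Gamma'}+\delta .$$

It remains to find a schedule $\hat t$ with $\hat t_T=t_T$ and $E(\hat t)\ge\int_0^{t_T}\sqrt{\Gamma'}$.

Let $\tau_w$ be the Taylor polynomial of $\xi'$ at $w$, of degree $q-1$. For $0\le w\le w'\le u$ we have $\tau_w(u)\le\tau_{w'}(u)\le\xi'(u)$. On $[t_{k-1},t_k]$ we have $\Gamma\le\tau_{t_{k-1}}$, because both functions are affine there and the inequality holds at the endpoints. In particular $\Gamma\le\xi'$. We may therefore define $\hat t_0=0$ and

$$\hat t_k=\max\{u\in[\hat t_{k-1},t_T]:\ \tau_{\hat t_{k-1}}(u)\ge\Gamma(u)\}.$$

By induction, $\hat t_k\ge t_k$. Indeed, if $t_{k-1}\le\hat t_{k-1}<t_k$, then $\tau_{\hat t_{k-1}}(t_k)\ge\ell_k\ge\Gamma(t_k)$.

Let $j\le T$ be the first index with $\hat t_j=t_T$. The predictions (2.3) for $\hat t$ satisfy $\hat\ell_k=\Gamma(\hat t_k)$ for $k<j$, and $\hat\ell_j\ge\Gamma(\hat t_j)$. The Cauchy–Schwarz inequality now gives

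$$E(\hat t)\ge\sum_{k=1}^j\sqrt{(\hat t_k-\hat t_{k-1})\big(\Gamma(\hat t_k)-\Gamma(\hat t_{k-1})\big)}\ge\int_0^{t_T}\sqrt{\Gamma'}.\qquad\square$$

**Theorem 3.4.** Let AF.1 hold. For fixed $T$, every $T$-stage method of order $q$ satisfies

$$\min\{h(x):\ x\in U_T,\ \|x\|\le1\}\ge-E_T^{(q)}-o(1).$$

**Proof.** Given $\delta>0$, choose a finite $\delta$-net of the unit ball of $\mathbb R^T$ whose members have nonzero entries. Lemmas 3.2 and 3.3 show that, w.h.p., $h(x(\alpha))\ge-E_T^{(q)}-\delta$ for every $\alpha$ in the net. By (2.2), the bound extends to the whole ball at a further cost of $C\delta$. □

## 4 An optimal regularised Newton algorithm

Inequality (3.5) is tight when the step minimises the regularised model. The vector $v$ in the proof of Lemma 3.2 is then zero, so the inequality in (3.6) is tight as well. This suggests the following method. Its orthogonal steps are in the spirit of Subag [19], but they use the whole quadratic model.

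> **Algorithm 4.1: Orthogonal regularised steps (ORS).**
>
> Given $q$ and a strict schedule $t$ with $t_T=1$, set $x_0=0$ and $U_0=\{0\}$. For $k=1,\dots,T$:
>
> 1. Evaluate $h$ and its derivatives up to order $q$ at $x_{k-1}$, and form the model $m_{k-1}$ in (3.1).
> 2. Compute a global minimiser $s_k$ of $m_{k-1}(s)$ subject to $s\in U_{k-1}^\perp$ and $\|s\|^2=\Delta_k$.
> 3. Set $x_k=x_{k-1}+s_k$ and $U_k=U_{k-1}+{\rm span}(s_k)$.

Ties are broken by any measurable rule. Step 2 is an equality-constrained trust-region subproblem, so for some scalar $z$,

$$(B_{k-1}+zI)s_k=-g_{k-1},\qquad B_{k-1}+zI\succeq0. \tag{4.1}$$

When $z>0$, this says that $s_k$ is the ARC step in the subspace $U_{k-1}^\perp$ with weight $z/\|s_k\|$ [7, Theorem 3.1]. For $q=1$, it is a projected steepest-descent step.

**Theorem 4.1.** Let AF.1 hold. With $T$ evaluations, ORS returns a unit vector satisfying $h(x_T)\le-E(t)+o(1)$. Hence, for every $T$ and $\delta>0$, a suitable schedule reaches the value $-E_T^{(q)}+\delta$ or lower w.h.p., and the constant in Theorem 3.4 is exact.

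**Proof.** Apply Lemma 3.1 with $u_k=s_k/\|s_k\|$ and $\alpha_k=\sqrt{\Delta_k}$. By (4.1), $\Pi_k(g_{k-1}+B_{k-1}s_k)=0$. Thus $g_k=e_k$ is conditionally independent of $B_k$. Put

$$\mu_k=\sqrt{a_{k-1}+b_{k-1}/\Delta_k},\qquad\text{so that}\quad E(t)=\sum_{k=1}^T\mu_k\Delta_k. \tag{4.2}$$

If $b_{k-1}=0$, then $g_{k-1}=0$. A leftmost eigenvector of squared length $\Delta_k$ then changes the model by $-\mu_k\Delta_k+o(1)$.

Otherwise, let $z=z_{a_{k-1}}(\mu_k)$ and $s=-(B_{k-1}+zI)^{-1}g_{k-1}$. By (2.5),

$$\|s\|^2=\frac{b_{k-1}}{\mu_k^2-a_{k-1}}+o(1)=\Delta_k+o(1),\qquad g_{k-1}^\top s=-\frac{b_{k-1}}{\mu_k}+o(1).$$

The model changes by $\frac12g_{k-1}^\top s-\frac12z\|s\|^2=-\mu_k\Delta_k+o(1)$. Rescaling $s$ to the exact length alters this by $o(1)$.

In both cases $s_k$ does at least as well. Summing over $k$ with (3.2) proves the claim. □

The value of a single such subproblem is known [12]. As an example of the full result, take $\xi(t)=t^3$ and $T=2$. Then $E_2^{(1)}=2/3$ and $E_2^{(2)}=(4/3)^{1/4}$.

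## 5 Evaluation complexity bounds

From now on we also assume

**AF.2** $\quad\beta_1=0$, so that $b_0=0$.

Put

$$\phi=\sqrt{\xi''},\qquad\phi_k=\phi(t_k),\qquad E_\infty=\int_0^1\phi .$$

All the upper bounds for ORS will use the schedule

$$\Delta_k=\big(60+\min(k,T-k)\big)^5/Z,\qquad k=1,\dots,T, \tag{5.1}$$

where $Z$ is chosen so that $t_T=1$. Here $Z=\Theta(T^6)$ and $\Delta_k\le Ck^5/T^6$, while $t_{k-1}\ge ck^6/T^6$ for $k\ge2$. The smallest increment is $\Delta_T$, and both $\Delta_1$ and $\Delta_T$ are $\Theta(T^{-6})$. For $k\ge2$,

$$\Delta_k\le C\min\big(t_{k-1},\,t_{k-1}^{5/6}/T\big),\qquad\frac1{1.09}\le\frac{\Delta_{k-1}}{\Delta_k}\le1.09,\qquad|\Delta_k-\Delta_{k-1}|\le CT^{-2}. \tag{5.2}$$

### 5.1 Sharp bounds for function values

The gap between $E(t)$ and its limit splits into nonnegative terms.

**Lemma 5.1.** Let AF.2 hold. For every strict schedule,

$$\int_0^{t_T}\phi-E(t)=\sum_{k=1}^T(J_k+K_k)+\frac{b_T}{2\phi_T}. \tag{5.3}$$

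For $q=2$, we have $K_1=0$ and

$$J_k=\int_{t_{k-1}}^{t_k}\frac{(\phi-\phi_{k-1})(2\phi_k-\phi-\phi_{k-1})}{2\phi_k},\qquad K_k=\frac{\Delta_k(\mu_k-\phi_{k-1})^2}{2\phi_{k-1}}\quad(k\ge2). \tag{5.4}$$

For $q=1$, we have $K_1=\frac12\phi_0\Delta_1$ and

$$J_k=\frac12\int_{t_{k-1}}^{t_k}\Big[\phi-\phi_{k-1}+\frac{\phi(\phi_k-\phi)}{\phi_k}\Big],\qquad K_k=\frac{\big(\phi_{k-1}\sqrt{\Delta_k}-\sqrt{b_{k-1}}\big)^2}{2\phi_{k-1}}\quad(k\ge2).$$

**Proof.** Expanding the squares shows that the $k$th term of $E(t)$ equals

$$\tfrac q2\,\phi_{k-1}\Delta_k+\frac{b_{k-1}}{2\phi_{k-1}}-K_k,$$

with the middle term omitted for $k=1$. Hence (5.3) holds with

$$J_k=\int_{t_{k-1}}^{t_k}\phi-\tfrac q2\,\phi_{k-1}\Delta_k-\frac{b_k}{2\phi_k}.$$

Now substitute $b_k=\int_{t_{k-1}}^{t_k}(\phi^2-a_{k-1})$. □

**Theorem 5.2.** Let AF.2 hold. For $q\in\{1,2\}$ and all $T\ge1$,

$$cT^{-q}\le E_\infty-E_T^{(q)}\le CT^{-q}.$$

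**Proof.** Since $p\ge3$, we have $\phi'\ge c$ on $[\frac12,1]$. Take a strict schedule with $t_T=1$, and let $d_k$ be the length of $[t_{k-1},t_k]\cap[\frac12,1]$. Then $J_k\ge c\,d_k^{q+1}$. Since $\sum_kd_k=\frac12$, Jensen's inequality and (5.3) give the lower bound.

For the upper bound, use the schedule (5.1), for which $b_T\le CT^{-6}$.

Let $q=2$, and put $R_k=\Delta_k(\phi_k-\phi_{k-1})^2/\phi_k$. Then $J_k\le R_k$. Also $b_k\le2\phi_k(\phi_k-\phi_{k-1})\Delta_k$, so

$$K_{k+1}\le\frac{b_k^2}{8\phi_k^3\Delta_{k+1}}\le R_k .$$

Considering the lowest-order term of $\xi''$ shows that $\phi'(u)^2/\phi(u)\le Cu^{-3/2}$ on $(0,1]$. By Cauchy–Schwarz and (5.2), $R_k\le C\Delta_k^3t_{k-1}^{-3/2}\le CT^{-3}$ for $k\ge2$. Moreover $R_1\le CT^{-6}$. The right side of (5.3) is therefore at most $CT^{-2}$.

Let $q=1$. Then $J_k\le\frac12\Delta_k(\phi_k-\phi_{k-1})$. Since $\phi_{k-1}^2\Delta_k\le b_k\le\phi_k^2\Delta_k$, we also have

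$$K_{k+1}\le\phi_k|\Delta_{k+1}-\Delta_k|+\Delta_k(\phi_k-\phi_{k-1}).$$

By (5.2), the right side of (5.3) is at most $C/T$. □

Together with Theorems 3.4 and 4.1, this shows that reaching the value $-E_\infty+\epsilon$ on the unit ball takes $\Theta(\epsilon^{-1/q})$ evaluations. It also shows that no method with a fixed number of Hessian evaluations passes $-E_\infty$, even if it is discontinuous or takes exponential time.

### 5.2 A lower bound for approximate first- and second-order optimality

We now turn to an unconstrained problem:

**AF.3**
$$\xi(t)=t^p\qquad\text{and}\qquad f(x)=h(x)-\tfrac12\|x\|^2+\tfrac1{p+1}\|x\|^{p+1}. \tag{5.5}$$

The last term makes $f$ coercive, and the quadratic term prevents the origin from satisfying (1.1). Evaluating $f$ is equivalent to evaluating $h$. Under AF.3,

$$pE_\infty=2\sqrt{p(p-1)}=2\phi(1),\qquad\int_0^t\phi=E_\infty t^{p/2}.$$

For $x\ne0$, write $r=\|x\|$ and $\vartheta(x)=-h(x/r)$. Let $\nu(r)=r-r^{2-p}$. This function maps $(0,\infty)$ onto $\mathbb R$, and $\nu'\ge1$.

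**Lemma 5.3.** Let AF.1 and AF.3 hold, and consider a $T$-stage method of either order. W.h.p., every $x\in U_T$ with $\chi(x)<\frac12$ satisfies

$$c\le r\le C,\qquad|\nu(r)-p\vartheta(x)|\le C\chi(x),\qquad\vartheta(x)\ge E_\infty-C\chi(x)-o(1),$$

where the $o(1)$ term is uniform in $x$.

**Proof.** The radial derivative of $f$ at $x$ is $r^{p-1}(\nu(r)-p\vartheta(x))$. By (2.2), it exceeds one for large $r$, while $\nabla^2f(x)$ is close to $-I$ for small $r$. This proves the first two claims.

The compression of $\nabla^2f(x)$ to $U_T^\perp$ is $r^{p-2}(B+\nu(r)I)$, where $B$ is the compression of $\nabla^2h(x/r)$. A method of order one is also a method of order two. So Lemma 3.1 with $q=2$, a finite net and (2.2) give $\lambda_{\min}(B)=-pE_\infty+o(1)$, uniformly over nonzero $x\in U_T$. Hence $\nu(r)\ge pE_\infty-C\chi(x)-o(1)$, and the third claim follows from the second. □

**Corollary 5.4.** Let AF.1 and AF.3 hold. For fixed $T$ and every $T$-stage method of order $q$, w.h.p.

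$$\chi(x)\ge cT^{-q}\qquad\text{for all }x\in U_T.$$

Thus (1.1) requires $\Omega(\epsilon^{-1/2})$ evaluations with Hessians. It requires $\Omega(\epsilon^{-1})$ if only values, gradients and Hessian-vector products are used.

**Proof.** Theorems 3.4 and 5.2 give $\vartheta(x)\le E_\infty-cT^{-q}+o(1)$ for all nonzero $x\in U_T$. Compare this with Lemma 5.3. □

### 5.3 A matching upper bound for second-order methods

In this subsection $q=2$. A value within $\mathcal O(T^{-2})$ of the limit does not by itself give criticality of that order. We obtain it by showing that the lower bound of §3 nearly touches $h$ at the ORS output, and then comparing derivatives.

Let $t$ be the schedule (5.1), and put

$$\bar\alpha_k=\sqrt{\Delta_k},\qquad\eta=\bar\alpha_T/20=\Theta(T^{-3}),\qquad\mathcal A=\{\alpha\in\mathbb R^T:\|\alpha-\bar\alpha\|\le\eta\}.$$

Each $\alpha\in\mathcal A$ defines a schedule with increments $\alpha_k^2$. Since $|\alpha_k/\bar\alpha_k-1|\le1/20$, that schedule satisfies the first bound in (5.2). The ratios of its consecutive increments lie in $[1/\sqrt2,\sqrt2]$. Let $\Lambda(\alpha)=\sum_k(J_k+K_k)$ be the sum in (5.3) for that schedule.

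**Lemma 5.5.** Let AF.3 hold. Then $\|\nabla\Lambda\|\le CT^{-2}$ and $\|\nabla^2\Lambda\|\le CT^{-2}$ on $\mathcal A$.

**Proof.** By homogeneity, $J_1$ is a constant times $\alpha_1^p$. Its first two derivatives are therefore $\mathcal O(T^{-3})$.

Let $k\ge2$, and write $w=t_{k-1}$, $\delta=\Delta_k/w$ and $\rho=\Delta_{k-1}/\Delta_k$. By (5.4) and homogeneity, $J_k$ is $w^{p/2}\delta^3$ times a smooth function of $\delta\ge0$. Also

$$\mu_k^2=w^{p-2}\big[p(p-1)+\delta\rho^2P(\rho\delta)\big],$$

where $P$ is a fixed polynomial that is nonnegative on $[0,1]$. It follows that

$$J_k+K_k=w^{p/2-3}\Delta_k^3\,S(\delta,\rho),$$

where $S$ depends only on $p$ and is smooth near the compact set $\{0\le\delta\le C,\ \frac12\le\rho\le2,\ \rho\delta\le1\}$.

So the first and second derivatives of $J_k+K_k$ with respect to $(\log w,\log\Delta_{k-1},\log\Delta_k)$ are bounded by

$$Cw^{-3/2}\Delta_k^3\le CT^{-2}w^{1/6}\Delta_k .$$

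Now move $\alpha$ along a unit vector $\omega$. For $j=1,2$, the $j$th derivatives of the three logarithms are bounded by $CM_k^j$, where

$$M_k=t_{k-1}^{-1/2}+|\omega_{k-1}|/\alpha_{k-1}+|\omega_k|/\alpha_k\ \ge\ \tfrac12 .$$

By the chain rule, the first two directional derivatives of $\sum_{k\ge2}(J_k+K_k)$ are bounded by

$$CT^{-2}\sum_{k\ge2}t_{k-1}^{1/6}\Delta_kM_k^2\le CT^{-2}\sum_{k\ge2}\big(t_{k-1}^{-5/6}\Delta_k+\omega_{k-1}^2+\omega_k^2\big)\le CT^{-2}.\qquad\square$$

Let $r_*$ be the solution of $\nu(r_*)=pE_\infty$. We split the objective as

$$f(x)=D(x)+V(\|x\|),\qquad D(x)=h(x)+E_\infty\|x\|^p,\qquad V(r)=\frac{r^{p+1}}{p+1}-E_\infty r^p-\frac{r^2}2. \tag{5.6}$$

Since $V'(r)=r^{p-1}(\nu(r)-pE_\infty)$, the radius $r_*$ minimises $V$.

**Theorem 5.6.** Let AF.1 and AF.3 hold. Let $\bar x$ be the output of ORS with $q=2$ and the schedule (5.1). Then, w.h.p.,

$$\chi(r_*\bar x)\le CT^{-2}.$$

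Hence $\mathcal O(\epsilon^{-1/2})$ evaluations of $f$, its gradient and its Hessian suffice for (1.1). By Corollary 5.4, this order is optimal.

**Proof.** Fix $\alpha\in\mathcal A$ and consider its schedule. Since $\xi'''$ is nondecreasing and $\Delta_{k-1}^2\le2\Delta_k^2$, we have for $k\ge2$

$$b_{k-1}\le\tfrac12\xi'''(t_{k-1})\Delta_{k-1}^2\le\Delta_k(a_k-a_{k-1}).$$

Thus $\phi_{k-1}\le\mu_k\le\phi_k$ for every $k$. So, for each $\delta>0$, the numbers $\lambda_k=\mu_k+\delta$ and $\lambda_{T+1}=\phi_T+\delta$ are admissible.

Apply the second inequality in (3.4) and let $\delta$ decrease to zero. Uniformly over $y\in U_T^\perp$ with $\|y\|\le1$,

$$m_T(y)\ge-E(t)-\frac{b_T}{2\phi_T}-\phi_T\|y\|^2-o(1)\ \ge\ \Lambda(\alpha)-\int_0^{t_T+\|y\|^2}\phi-o(1).$$

The last step uses (5.3) and the monotonicity of $\phi$. The integral equals $E_\infty\|x(\alpha)+y\|^p$. Taylor's theorem and (2.2) therefore give

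$$D(x(\alpha)+y)\ge\Lambda(\alpha)-C\|y\|^3-o(1). \tag{5.7}$$

A finite net makes this uniform over $\alpha\in\mathcal A$.

At $\bar x=x(\bar\alpha)$ we have $b_T\le C\Delta_T^2\le C\eta^4$. So Theorem 4.1 and (5.3) give

$$D(\bar x)\le\Lambda(\bar\alpha)+C\eta^4+o(1). \tag{5.8}$$

Let $d\in\mathbb R^n$ be any unit vector, and put $\omega_k=u_k^\top d$. Then $\bar x\pm\eta d=x(\bar\alpha\pm\eta\omega)\pm\eta\Pi_Td$. The $o(1)$ terms are smaller than $\eta^3$ w.h.p. Hence (5.7) and (5.8) show that, w.h.p. and for all such $d$,

$$D(\bar x\pm\eta d)-D(\bar x)\ge\Lambda(\bar\alpha\pm\eta\omega)-\Lambda(\bar\alpha)-C\eta^3. \tag{5.9}$$

Near the unit sphere, the second and third derivatives of $D$ are bounded by (2.2). Expanding (5.9) to first order and using Lemma 5.5, we obtain

$$\pm\eta\,d^\top\nabla D(\bar x)\ge-C\eta T^{-2}-C\eta^2.$$

Adding the two inequalities (5.9) and expanding to second order, we obtain

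$$\eta^2\,d^\top\nabla^2D(\bar x)\,d\ge-C\eta^2T^{-2}-C\eta^3.$$

Since $\eta\le CT^{-3}$, it follows that $\|\nabla D(\bar x)\|\le CT^{-2}$ and $\nabla^2D(\bar x)\succeq-CT^{-2}I$.

The function $D$ is homogeneous, so bounds of the same order hold at $r_*\bar x$. At that point $V(\|x\|)$ has zero gradient and a positive semidefinite Hessian. The claim follows from (5.6). □

### 5.4 Bounds for the original ARC algorithm

Theorem 3.4 limits the total decrease available to any method. This improves both exponents of [8] on the problem (5.5), without any change to the algorithm. In this subsection $x_k$ and $s_k$ denote ARC's own iterates and steps.

**Corollary 5.7.** Let AF.1 and AF.3 hold. Run ARC from the origin with exact Hessians, globally minimised cubic models and weights $\sigma_k\ge\sigma_{\min}>0$. For fixed $\epsilon\in(0,1)$, w.h.p. it reaches $\|\nabla f\|\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ iterations, and (1.1) within $\mathcal O(\epsilon^{-2})$ iterations. The constants depend only on $p$ and the parameters of ARC.

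**Proof.** Here $c$ and $C$ may also depend on those parameters. By (2.2) and [8, Lemma 3.1], the iterates and trial points lie w.h.p. in a fixed ball. The proofs of [8, Theorem 2.1 and Lemmas 4.1, 4.2, 5.1, 5.2] use smoothness only on that ball.

They show that the number of iterations is at most $C$ times one plus the number of successful ones. They also show that, on successful iterations,

$$f(x_k)-f(x_{k+1})\ge c\|s_k\|^3,\qquad\|\nabla f(x_{k+1})\|\le C\|s_k\|^2,\qquad\chi(x_{k+1})\le C\|s_k\|. \tag{5.10}$$

By (5.6), $f(x)=(E_\infty-\vartheta(x))r^p+V(r)$. Over any fixed number of iterations, Theorem 3.4 and Lemma 5.3 therefore give

$$-o(1)\le f(x_k)-V(r_*)\le C\chi(x_k)+o(1).$$

When $\chi(x_k)\ge\frac12$, the upper bound follows simply from $f(x_k)\le0$.

Fix $\delta\in(0,1)$ and let $\rho\ge\delta$. After the first successful step with length in $[\rho,2\rho)$, the remaining decrease is at most $C\rho$ w.h.p. By (5.10), there are at most $1+C\rho^{-2}$ such steps. Summing over $\rho=2^j\delta$, at most $C\delta^{-2}$ successful steps have length $\delta$ or more.

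A shorter successful step therefore occurs within $C\delta^{-2}$ iterations, unless ARC has already stopped with $\chi=0$. Now take $\delta=c\sqrt\epsilon$ and $\delta=c\epsilon$ in (5.10). □

## 6 Conclusions

On high-dimensional Gaussian polynomials, the best value reachable with $T$ first- or second-order evaluations has an exact formula, and orthogonal regularised steps match it. On the unconstrained problem (5.5), approximate first- and second-order criticality costs $\Theta(\epsilon^{-1/2})$ Hessian evaluations. This is far below the general $\mathcal O(\epsilon^{-3})$ bound for ARC, but it is still a power of $1/\epsilon$ for every method. Without full Hessians the cost is at least of the order of its square.

Several questions remain open. The limit $n\to\infty$ is taken first, and we give no explicit dimension beyond which the bounds apply. The criticality results are proved only for homogeneous random polynomials, and the first-order lower bound for (1.1) is not matched here by an upper bound. For ARC itself, the exponent for (1.1) lies between $1/2$ and $2$, and we have not determined it.
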